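# ON SHOCKS IN THE COMPRESSIVE SPECTRAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressive spectral method soft thresholds the Fourier coefficients of a numerical solution at every time step. We study its modified equation for the periodic Burgers equation, with threshold $\delta$ per unit time and viscosity $\nu$. For Lipschitz data and $\delta,\nu\to0$ at any relative rate, the solutions are precompact in $L^4$ and every limit is a weak solution. If the entropy solution has a single shock, and satisfies a regularity condition which includes the sine wave, then it is the limit. This remains true without viscosity for a frequency-weighted threshold. With two shocks, the unweighted method can select a wrong solution. The error in the potential is $O((\delta+\nu)\log(1/\nu))$, and for a smooth two-shock datum it is at least $c\,\delta\log(1/\nu)$ whenever $\nu\le\delta$ and $\delta\log(1/\nu)$ is small. Consequently, along sequences on which $\delta\log(1/\nu)$ is bounded, the entropy solution is selected for all smooth data if and only if $\delta\log(1/\nu)\to0$.

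**Key words.** Spectral method, Soft thresholding, Burgers equation, Entropy solution, Wiener algebra.

**AMS subject classifications.** 65M70, 65M12, 35L65, 35L67

## 1 Introduction

A spectral method for a conservation law must dissipate energy once shocks appear, and the way it does so decides which weak solution is computed. Soft thresholding of Fourier coefficients, introduced in [2] to keep solutions sparse, is one source of dissipation. It was tested there on a viscous Burgers equation, and it appeared to reduce spurious oscillations in slightly viscous problems. The authors of [1] proved convergence for linear equations. They also identified the modified equation, in which the thresholding becomes the subgradient of the $\ell^1$ norm of the Fourier coefficients. A numerical variant for viscous conservation laws was proposed in [3]. To our knowledge, it has not been determined whether the method computes the correct shocks as the viscosity vanishes.

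Other spectral methods are better understood. The plain Fourier method fails after shock formation [4, 5], and produces the resonant oscillations called tygers [6]. Spectral viscosity converges to the entropy solution [4], while wavelet filtering [7] and spectral relaxation [8] remove tygers in computations. Convergence proofs in this area rest on a local entropy inequality, which for Burgers' equation is needed only for the energy [9, 10]. When the energy dissipation is a signed measure, the deviation from the entropy solution is controlled by the part with the wrong sign [11, 12]. Fourier thresholding fits neither setting. It has no maximum principle, and its dissipation comes with no sign and no bound as a measure.

In this work, we show that the answer depends on the number of shocks. The thresholding has one useful property: every spatial Fourier coefficient of its dissipation is bounded by the total dissipation. We prove that this property gives strong compactness, and that it forces the entropy solution when there is one shock, under the assumptions of Definition 3.3. With two shocks, the subgradient acts also at other points of the arithmetic progression through them, which we call ghosts. We prove that this can change the limit, and that the deciding parameter is $\delta\log(1/\nu)$.

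Several tools are borrowed. The compactness identity is a form of Tartar's argument [15], used quantitatively as in [16]. Testing the dissipation near an extremum of the potential goes back to [10]. We combine that idea with Carlson's inequality [17], whose extremal function turns out to match a shock exactly. The two-shock analysis starts from the shifted relative entropy of [13, 14].

Section 2 describes the method, and Section 3 states the results. Section 4 contains the estimates on the modified equation, and Section 5 explains the ghosts informally. Section 6 lists what remains open. The longer proofs are in the Appendix.

### 1.1 Notation

- $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\langle f,g\rangle=\int_{\mathbb T}fg$, and $\hat f(k)=\frac1{2\pi}\int_{\mathbb T} fe^{-ikx}dx$.
- $\|f\|_A=\sum_k|\hat f(k)|$ is the Wiener norm, which satisfies $\|fg\|_A\le\|f\|_A\|g\|_A$. Also $\|f\|_{A^r}=\sum_k|k|^r|\hat f(k)|$.
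- $\mu$ is the shrink size, $\delta=\mu/dt$, $L=\log(1/\nu)$, and $\tau=\delta L$.
- $u_0$ is a real Lipschitz datum of mean zero, and $U_0$ is a primitive of it.
- $\bar u=\bar U_x$ is the entropy solution, where $\bar U(t,x)=\min_{y\in\mathbb R}\{U_0(y)+(x-y)^2/2t\}$. It is bounded, has total variation at most that of $u_0$, and satisfies $\bar u_x\le\|u_0'\|_\infty$.
- $C$ may depend on $u_0$ and on the final time $T$, but never on $\delta$ or $\nu$.

## 2 Preliminary

Let $\operatorname{shrink}(z,\mu)=\max(|z|-\mu,0)\,z/|z|$. For Burgers' equation, the forward Euler form of the method is
$$\hat u^{n+1}(k)=\operatorname{shrink}\big(\hat u^n(k)-dt\,[\widehat{u^nu^n_x}(k)+\nu k^2\hat u^n(k)],\ \delta\,dt\big),\qquad |k|\le N.\tag{2.1}$$
Its modified equation, in the sense of [1], is
$$u_t+uu_x=\nu u_{xx}-\delta p,\qquad \hat p(k)\in\partial|\hat u(k)|,\quad \hat p(0)=0.\tag{2.2}$$
Thus $|\hat p(k)|\le1$, and $\hat p(k)=\hat u(k)/|\hat u(k)|$ whenever $\hat u(k)\ne0$.

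**PROPOSITION 2.1.** *For $\delta,\nu>0$ and real mean-zero $u(0)\in H^1$, equation (2.2) has a unique solution with $u\in L^2(0,T;H^2)$ and $u_t,p\in L^2(0,T;L^2)$. It is the limit of (2.1) as first $dt\to0$ and then $N\to\infty$.*

Our theorems concern the modified equation. They apply to (2.1) when $N$ and $1/dt$ are taken large enough for each pair $(\delta,\nu)$.

### 2.1 Weighted Variation

We also consider an inviscid method which shrinks mode $k$ by $\delta|k|^\sigma dt$, for a fixed $\sigma>1$:
$$u_t+uu_x=-\delta|\partial_x|^\sigma p,\qquad \hat p(k)\in\partial|\hat u(k)|.\tag{2.3}$$
Choose $N$ with $\delta N^{\sigma-1}\ge\|u_0\|_2^2$, and solve the Galerkin system on $|k|\le N$ with the truncated datum. Its energy decreases, so for $|k|>N$,
$$|\widehat{uu_x}(k)|\le|k|\,\|u_0\|_2^2\le\delta|k|^\sigma .$$
These modes are therefore held at zero by the subgradient, and the Galerkin solution solves (2.3) exactly. This is the solution we use.

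A *vanishing sequence* is a sequence of solutions with datum $u_0$, either of (2.2) with $\delta,\nu\to0$ in any manner, or of (2.3) with $\delta\to0$.

### 2.2 The Potential

Write $P=\delta p$ for (2.2), and $P=\delta|\partial_x|^\sigma p$, $\nu=0$ for (2.3). Let $V$ be the mean-zero function with $V_x=-P$. The *potential* $U$ is the primitive of $u$ which solves
$$U_t+\tfrac12u^2=\nu u_x+V.\tag{2.4}$$
For the datum $u_0$ we take $U(0)=U_0$, truncated in the case of (2.3).

## 3 Theoretical Results

### 3.1 Compactness

**DEFINITION 3.1.** A *Wiener-dissipative solution* with datum $u_0$ is a function $u=U_x$ in $L^\infty(0,T;L^2)\cap L^4((0,T)\times\mathbb T)$ with the following properties. The potential $U$ is continuous on $[0,T]\times\mathbb T$, with $U(0)=U_0$ and $U_t+u^2/2=0$. There is a finite measure $m\ge0$ on $[0,T]$ such that
$$\tfrac12\|u(t)\|_2^2=\tfrac12\|u_0\|_2^2-m([0,t])\quad\text{for a.e. }t,$$
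and the dissipation $D=-\partial_t(u^2/2)-\partial_x(u^3/3)$ satisfies
$$|\langle D,\phi\rangle|\le\int\|\phi(t)\|_A\,dm(t)\qquad\text{for all }\phi\in C_c^\infty((0,T)\times\mathbb T).\tag{3.1}$$

Such a function is a weak solution of the inviscid Burgers equation. The entropy condition $D\ge0$ implies (3.1).

**THEOREM 3.2 (Compactness).** *Every vanishing sequence has a subsequence which converges in $L^4((0,T)\times\mathbb T)$ to a Wiener-dissipative solution. The potentials converge uniformly along it.*

### 3.2 One Shock

**DEFINITION 3.3.** We call $\bar u$ a *one-shock solution* on $[0,T]$ if there is $t_*\in(0,T)$ such that:

1. $\bar u$ is locally Lipschitz for $t<t_*$.
2. For $t_*<t\le T$, $\bar u$ is $C^1$ up to each side of a single shock curve $x_s(t)$, with left and right states $s(t)\pm a(t)$ and $a>0$.
3. With $\kappa(t)=\max_\pm\{-\bar u_x(t,x_s\pm)\}$, we have $a\le C(t-t_*)^{1/2}$ and $\kappa\le\frac{3}{4(t-t_*)}+C$.

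The third condition describes the usual birth of a shock, at which $(t-t_*)\kappa\to1/2$. For example, take $u_0=\sin x$. Then $t_*=1$, $a=\sin y$ and $\kappa=\cos y/(1-t\cos y)$, where $y\in(0,\pi)$ solves $y=t\sin y$. Since $y^2\sim6(t-1)$, the definition holds for every $T>1$.

**THEOREM 3.4 (Selection, One Shock).** *If $\bar u$ is a one-shock solution on $[0,T]$, it is the only Wiener-dissipative solution with datum $u_0$. Hence every vanishing sequence converges to $\bar u$ in $L^4((0,T)\times\mathbb T)$.*

No relation between $\delta$ and $\nu$ is required. In (2.3) the shock is selected by thresholding alone.

### 3.3 The Logarithmic Threshold

Below, $\|U-\bar U\|_\infty$ is the supremum over $[0,T]\times\mathbb T$.

**THEOREM 3.5 (Upper Bound).** *For every Lipschitz datum, $\delta>0$ and $0<\nu\le1/e$, the solution of (2.2) satisfies*
$$\|U-\bar U\|_\infty+\int_0^T\|u-\bar u\|_2^2\,dt\le C(\delta+\nu)\log(1/\nu).$$

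Our main result says that the term $\delta\log(1/\nu)$ cannot be improved, even by changing the initial data.

**THEOREM 3.6 (Lower Bound, Two Shocks).** *There are a smooth datum $u_0$ with $\|u_0\|_2<1$, whose entropy solution has two shocks, and constants $T,c,\tau_0>0$ with the following property. If $0<\nu\le\min(\delta,1/e)$ and $\delta\log(1/\nu)\le\tau_0$, then*
$$\|U-\bar U\|_\infty\ge c\,\delta\log(1/\nu)$$
*for the potential of every solution of (2.2) with mean-zero $u(0)\in H^1$ and $\|u(0)\|_2\le1$.*

**COROLLARY 3.7 (Failure of Selection).** *For each $\tau_*\in(0,\infty)$ there are $T>0$ and a nonempty $L^2$-open set of smooth mean-zero data with the following property. If $\delta,\nu\to0$ and $\delta\log(1/\nu)\to\tau_*$, then every subsequential limit of (2.2) is a weak solution different from the entropy solution.*

*Therefore, along a sequence $\delta,\nu\to0$ with $\delta\log(1/\nu)$ bounded, (2.2) converges to the entropy solution for all smooth data and all $T$ if and only if $\delta\log(1/\nu)\to0$.*

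*Proof.* The map $u\mapsto\lambda^{-1}u(t/\lambda,x)$ changes $(\delta,\nu)$ to $(\delta/\lambda^2,\nu/\lambda)$, so we may assume $\tau_*<\tau_0$. Eventually $\nu\le\delta$. By Theorem 3.6, each limit potential is at distance at least $c\tau_*$ from the potential $\bar U$ of that theorem.

The Hopf–Lax formula is a contraction in $L^\infty$. Hence for data sufficiently close to $u_0$ in $L^2$, the entropy potential is within $c\tau_*/2$ of $\bar U$. A weak solution determines its potential from the initial value, so the limit is not the entropy solution. The last assertion follows from this and Theorem 3.5, by passing to subsequences. ∎

In particular, the uniqueness statement of Theorem 3.4 is false for general smooth data.

## 4 The Modified Equation Perspective

### 4.1 Thresholding as a Small Potential

In this subsection $u$ solves (2.2), and $\beta(t)=\|V(t)\|_\infty$.

**LEMMA 4.1.** *Let $\nu\le1/e$. Then $\int_0^T\beta\,dt\le C(\tau+\nu)$, where $C$ depends only on $T$ and a bound for $\|u(0)\|_2$. Moreover, for $0\le t'<t$ and $0<\theta<1$,*
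$$U(t,x)\ge\min_{y\in\mathbb R}\Big\{U(t',y)+(1-\theta)\frac{(x-y)^2}{2(t-t')}\Big\}-\nu\log\frac1\theta-\int_{t'}^t\beta,\tag{4.1}$$
*and for $0\le t''<t'<t$ and all $x,y\in\mathbb R$,*
$$U(t,x)\le U(t',y)+\frac{(x-y)^2}{2(t-t')}+\nu\log\frac{t-t''}{t'-t''}+2\int_{t''}^t\beta.\tag{4.2}$$

*Proof.* Put $g=-uu_x$. Where $\hat u(k)\neq0$ we have $|\hat p(k)|=1$. At almost every time with $\hat u(k)=0$ we have $\delta\hat p(k)=\hat g(k)$. In both cases,
$$\frac d{dt}|\hat u(k)|+\delta|\hat p(k)|^j\le|\hat g(k)|\,|\hat p(k)|^{j-1},\qquad j=1,2.\tag{4.3}$$
The energy inequality gives $\int\|g\|_2\,dt\le C\int\|u_x\|_2^2\,dt\le C/\nu$. In the sum $\beta\le\delta\sum|\hat p(k)|/|k|$, use $|\hat p(k)|\le1$ for $|k|\le K$. For $|k|>K$, use (4.3) with $j=1$ and the Cauchy–Schwarz inequality. This yields
$$\int_0^T\beta\,dt\le2\delta T(1+\log K)+CK^{-1/2}/\nu,$$
and we take $K=\nu^{-4}$.

The function $Z=e^{-U/2\nu}$ solves $Z_t=\nu Z_{xx}-VZ/2\nu$. It therefore agrees with the heat flow started at any earlier time, up to a factor $\exp(\pm\int\beta/2\nu)$. To get (4.1), integrate the fraction $\theta$ of the Gaussian exponent and bound the rest of the integrand by its maximum. To get (4.2), start the heat flow at $t''$ and use
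$$\frac{(x-z)^2}{t-t''}\le\frac{(x-y)^2}{t-t'}+\frac{(y-z)^2}{t'-t''}.$$
This last step is the Harnack inequality of [18] for the heat equation. ∎

*Proof of Theorem 3.5.* Take $t'=0$ and $\theta=\nu$ in (4.1). Since $\bar U$ is Lipschitz in time, $U\ge\bar U-C(\delta+\nu)L$.

For the other direction, note that the second derivative of $U_0(y)+(x-y)^2/2t$ in $y$ is at most $1/t+\|u_0'\|_\infty$. Expanding about its minimum in the heat flow for $Z$ gives
$$U\le\bar U+\nu\log(1+t\|u_0'\|_\infty)+\int_0^t\beta.$$

Finally, (2.4) gives $\frac d{dt}\int(\bar U-U)=\frac12\int(u^2-\bar u^2)$. Hence, for any solution of (2.2),
$$\frac12\int_0^T\|u-\bar u\|_2^2\,dt=\Big[\int(\bar U-U)\Big]_0^T+\int_0^T\langle\bar u_x,U-\bar U\rangle\,dt\le C\|U-\bar U\|_\infty.\quad∎\tag{4.4}$$

### 4.2 A Sharp Lower Bound on the Dissipation

A shock with states $s\pm a$ dissipates energy at the rate $\frac23a^3$. The next lemma recovers this exact amount from (3.1).

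**LEMMA 4.2.** *Let $u$ be Wiener-dissipative. On an open subinterval of $(0,T)$, let $a(t)>0$ be $C^1$, and let $\varphi(t,x)$ and all its $x$-derivatives be $C^1$. Put*
$$H=\varphi_t+\tfrac12\varphi_x^2,\qquad \Delta(t)=\min_x(\varphi-U),$$
*and let $H^*(t)$ be the maximum of $H(t,\cdot)$ over the minimizers. Then, in the sense of distributions,*
$$m\ge2a\dot\Delta-2aH^*-\tfrac13a^3.$$

*Proof.* We work on a compact subinterval, with constants independent of a small parameter $h>0$. Set
$$W=U-\varphi,\quad b=\varphi_x,\quad w=u-b,\quad \phi=e^{W/h},\quad \mathcal N(t)=\int\phi^2(a^2+w^2)\,dx.$$
Direct computation gives
$$W_t=-\tfrac12w^2-bw-H,\qquad \partial_t\tfrac{w^2}2+\partial_x\big(\tfrac{w^3}3+\tfrac{bw^2}2\big)+\tfrac12b_xw^2+H_xw=-D.$$
The function $U$ is continuous in time and bounded in $H^1$, so it is continuous with values in the algebra $H^{3/4}\subset A$. Thus $\phi$ and $\phi^2$ are continuous in time with values in $A$. Also $\partial_t\phi^2\in L^2$ and $\partial_x\phi^2\in L^4$. By mollification, $\phi^2$ times a cutoff in time is an admissible test function, both above and in (3.1). We obtain
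$$\dot{\mathcal N}=\frac1h\int\phi^2\Big(\frac{w^4}3-a^2w^2\Big)-\frac2h\,\mathcal N\langle H\rangle_h+O(\mathcal N)-2\langle D,\phi^2\rangle.$$
Here $\langle H\rangle_h$ is the average of $H$ with weight $\phi^2(a^2+w^2)$. The terms containing $bw^3/h$ have cancelled, and the term containing $a^2bw/h$ is $O(\mathcal N)$ after an integration by parts.

It follows that $\mathcal N$ has bounded variation. Since
$$\frac{w^4}3-a^2w^2=\frac13(w^2-a^2)^2-\frac{a^2}3(a^2+w^2),$$
we have the inequality of measures
$$h\dot{\mathcal N}\ge-\Big(\frac{a^2}3+2\langle H\rangle_h+Ch\Big)\mathcal N-2h\|\phi\|_A^2\,m.\tag{4.5}$$
Carlson's inequality on $\mathbb T$ is the Cauchy–Schwarz inequality with weight $(a/h)^2+k^2$:
$$\|\phi\|_A^2\le\frac{\pi h}{a}\coth\frac{\pi a}h\cdot\frac1{2\pi}\int\Big(\frac{a^2}{h^2}\phi^2+\phi_x^2\Big)=\frac{\coth(\pi a/h)}{2ah}\,\mathcal N.$$
The left side is continuous in time, so this holds at every time with both one-sided limits of $\mathcal N$. By the chain rule for functions of bounded variation, $d\log\mathcal N=d\mathcal N/\tilde{\mathcal N}$ with $\tilde{\mathcal N}$ between those limits. So (4.5) gives
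$$\frac d{dt}\,h\log\mathcal N\ge-\frac{a^2}3-2\langle H\rangle_h-Ch-\frac{\coth(\pi a/h)}a\,m.$$

Since $W$ is bounded in $H^1\subset C^{1/2}$, we have $C^{-1}h^2\le e^{2\Delta/h}\mathcal N\le C$. Hence $h\log\mathcal N\to-2\Delta$ uniformly. The set $\{W<-\Delta-\sqrt h\}$ carries normalized weight at most $Ch^{-2}e^{-2/\sqrt h}$, so $\limsup\langle H\rangle_h\le H^*$. Let $h\to0$ using Fatou's lemma, and multiply by $a$. ∎

## 5 Ghost Perspective

This section is informal, apart from the definitions in (5.1). Two equal shocks at $X_0$ and $X_1=X_0+h$ have Fourier coefficients proportional to $ik^{-1}e^{-ikX_0}(1+e^{-ikh})$ for $k\ll1/\nu$. The subgradient retains only the phase. The phase of $1+e^{-i\theta}$ is the periodic function
$$Q(\theta)=e^{-i\theta/2}\quad(-\pi<\theta\le\pi),\qquad Q=\sum_nc_ne^{-in\theta},\qquad c_n=\frac{2(-1)^{n+1}}{\pi(2n-1)}.\tag{5.1}$$
We therefore expect $V$ to have a narrow spike of height $-2c_n\tau$ at every point $X_0+nh$. The points with $n\ne0,1$ are the ghosts.

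Since $c_3=2/(5\pi)>0$, the spike at $X_0+3h$ is a well. A narrow well in a Hamilton–Jacobi equation acts as a flux limiter [19]: if the fluid around it is at rest, it lowers $U$ at a rate comparable to its depth. The proof of Theorem 3.6 argues by contradiction. It shows that if $U$ stayed close to $\bar U$, the subgradient would have these phases and the well would be present.

## 6 Conclusion

For the Burgers equation, limits of the modified equation are always weak solutions. They are entropy solutions when there is one shock in the sense of Definition 3.3. For the unweighted method and general Lipschitz data, they are entropy solutions when $\delta\log(1/\nu)\to0$, and this condition is necessary among sequences on which that quantity is bounded.

Three questions remain open here. We have not decided selection for a fixed datum with several shocks when $\delta\log(1/\nu)\to\infty$, or for the weighted equation (2.3). We have not identified the wrong limit in Corollary 3.7. We also give no quantitative condition on $N$ and $dt$ under which (2.1) follows the modified equation.

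## Appendix

### Proof of Proposition 2.1

The Galerkin system is a locally Lipschitz perturbation of a maximal monotone system, so it has a unique solution [20], which is global because the energy decreases. For fixed $N$, (2.1) is a forward–backward step for this system. Its convergence as $dt\to0$ follows from the Arzelà–Ascoli theorem, the closed graph of the subdifferential, and uniqueness.

Since $\langle p,-u_{xx}\rangle\ge0$, the usual $H^1$ estimate bounds the Galerkin solutions in $L^\infty H^1\cap L^2H^2$. Inequality (4.3) with $j=2$ gives
$$\delta^2\int|\hat p(k)|^2dt\le2\delta|\hat u(0,k)|+\int|\hat g(k)|^2dt,$$
which bounds $p$, and then $u_t$, in $L^2L^2$. We pass to the limit by the Aubin–Lions lemma and the closed graph property. Uniqueness follows from monotonicity and Gronwall's inequality, since $u_x\in L^1L^\infty$. ∎

### Proof of Theorem 3.2

For the approximate solutions, put $D=\nu u_x^2+Pu$ and $d(t)=\int D\,dx\ge0$. Then
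$$\partial_t\tfrac{u^2}2+\partial_x\tfrac{u^3}3=\nu\partial_x^2\tfrac{u^2}2-D,\qquad\int_0^Td\,dt\le\tfrac12\|u_0\|_2^2.$$
For (2.2) we have $d=\nu\|u_x\|_2^2+2\pi\delta\|u\|_A$, and therefore
$$|\langle D,\phi\rangle|\le d\,\|\phi\|_A,\qquad\|V\|_2\le C\delta.\tag{A.1}$$
For (2.3) we have $d=2\pi\delta\|u\|_{A^\sigma}$. From $|k+l|^\sigma\le|k|^\sigma+C(|k|^{\sigma-1}|l|+|l|^\sigma)$,
$$\begin{aligned}|\langle D,\phi\rangle|&\le d\,\|\phi\|_A+C\delta\big(\|u\|_{A^{\sigma-1}}\|\phi\|_{A^1}+\|u\|_A\|\phi\|_{A^\sigma}\big),\\ |\langle V,\phi\rangle|&\le C\delta\|\phi\|_{A^{\sigma-1}}.\end{aligned}\tag{A.2}$$
Splitting the Fourier sum and using the $L^2$ bound gives $\|u\|_{A^r}\le C(1+\|u\|_{A^\sigma})^{(2r+1)/(2\sigma+1)}$ for $0\le r\le\sigma$. By Hölder's inequality,
$$\delta\int_0^T(1+\|u\|_A)\|u\|_{A^{\sigma-1}}\,dt\le C\delta^{1/(2\sigma+1)}.\tag{A.3}$$

Let $\Delta_hf=f(\cdot+h)-f$. The identity $(x-y)\frac{x^3-y^3}3-\frac{(x^2-y^2)^2}4=\frac{(x-y)^4}{12}$ gives
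$$\frac d{dt}\Big\langle\Delta_hU,\Delta_h\frac{u^2}2\Big\rangle=\frac1{12}\|\Delta_hu\|_4^4+\Big\langle2\nu\Delta_hu_x+\Delta_hV,\Delta_h\frac{u^2}2\Big\rangle-\langle D,\Delta_{-h}\Delta_hU\rangle.$$
We have $\|\Delta_hU\|_A\le C|h|^{1/2}$ and $\|u^2\|_{A^{\sigma-1}}\le C\|u\|_A\|u\|_{A^{\sigma-1}}$. Integrating in time and using (A.1)–(A.3), we find that along the sequence, uniformly in $h$,
$$\int_0^T\|\Delta_hu\|_4^4\,dt\le C|h|^{1/2}+o(1)\Big(1+\Big(\int_0^T\|u\|_4^4\,dt\Big)^{1/2}\Big).\tag{A.4}$$
Since $u$ has mean zero, Jensen's inequality bounds $\|u\|_4^4$ by the average of $\|\Delta_hu\|_4^4$ over $h$. So (A.4) bounds $u$ in $L^4$.

By (2.4), each Fourier coefficient of $U$ is uniformly Lipschitz in time, and $U$ is bounded in $H^1$. Along a subsequence, $U$ converges uniformly, and so does each spatial mollification of $u$. By (A.4), $u$ converges in $L^4$. Passing to a further subsequence, $d(t)\,dt$ converges weakly to a measure $m$. The properties in Definition 3.1 now follow from the energy balance and (A.1)–(A.3). ∎

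### Proof of Theorem 3.4

Let $u$ be Wiener-dissipative. A spatial mollification of $U$ satisfies $U_t+U_x^2/2\le0$ by Jensen's inequality. Integrating along straight lines gives $U\le\bar U$. Define
$$J(t)=\int(\bar U-U)\,dx\ge0,\qquad G=\dot J=\tfrac12\|u\|_2^2-\tfrac12\|\bar u\|_2^2.$$
It suffices to show that $J=0$. Before $t_*$, the solution $\bar u$ conserves energy, so $G\le0$ and $J=0$.

Shift time so that $t_*=0$. For $t>0$ we have $\dot G=\frac23a^3-m$, and the energy inequality for $u$ gives
$$G(t)\le Ct^{5/2},\qquad J(t)\le Ct^{7/2}.$$
Mollification at scale $r$ changes $U$ by at most $Cr^{1/2}$, and the mollified potential has time derivative at most $C/r$. Thus $U$ is Hölder continuous in time with exponent $1/3$, and $\bar U-U\le Ct^{1/3}$.

With $z=x-x_s(t)$, put
$$\varphi=\bar U(t,x_s)+s\sin z+\Lambda(1-\cos z).$$
The upper bound on $\bar u_x$ gives $\bar U\le\bar U(t,x_s)+sz-a|z|+Cz^2$. For a large constant $\Lambda$, it follows that $\varphi-\bar U\ge a|z|+z^2$ on $|z|\le\pi$. In particular $0\le\Delta\le Ct^{1/3}$.

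Since $\dot x_s=s$ and $\frac d{dt}\bar U(t,x_s)=(s^2-a^2)/2$,
$$H=-\frac{a^2}2+\dot s\sin z+\frac12(\varphi_x-s)^2\le-\frac{a^2}2+\Big(\frac{|\dot s|}a+C\Big)(\varphi-\bar U).$$
At a minimizer of $\varphi-U$ we have $\varphi-\bar U\le\Delta$. Hence $H^*\le-a^2/2+(|\dot s|/a+C)\Delta$.

Differentiating the two states along the shock gives $\dot a\pm\dot s=-a\,\bar u_x(t,x_s\mp)$, so $\dot a+|\dot s|=a\kappa$. Lemma 4.2 now yields
$$\frac d{dt}(G+2a\Delta)\le\Big(\frac3{4t}+C_1\Big)2a\Delta .$$

Let $\epsilon>0$ be a small continuity point of $G$. There $G+2a\Delta\le C\epsilon^{5/6}$. Put $y(t)=\int_\epsilon^t2a\Delta$ and $I=J+y$. Integrate the last inequality, integrate by parts, and use $0\le y\le I$:
$$\dot I\le C\epsilon^{5/6}+\Big(\frac3{4t}+C_1\Big)I+\int_\epsilon^t\frac{3\,I(t')}{4t'^2}\,dt',\qquad I(\epsilon)\le C\epsilon^{7/2}.$$
For large $C_2$, the function $C_2\epsilon^{1/12}t^{7/4}e^{C_1t}$ satisfies the reverse inequalities. All coefficients are nonnegative, so this function dominates $I$. Letting $\epsilon\to0$ gives $J=0$. The convergence statement follows from Theorem 3.2. ∎

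### Proof of Theorem 3.6

**The datum.** Fix $M=10^5$. Choose $\ell>0$ so that the integers $n$ with $|n|\le M$ are at mutual distance greater than $10\ell$ in $\mathbb T$. Let $g$ be smooth and odd, convex on $[0,\ell/4]$, equal to $-1$ on $[\ell/4,3\ell]$, nondecreasing on $[3\ell,4\ell]$, and zero beyond $4\ell$. Take
$$u_0(x)=g(x)+g(x-1),\qquad T=2\ell,$$
with $U_0=0$ outside the two bumps.

Convexity gives $g(y)\le-4y/\ell$ on $[0,\ell/4]$, so the characteristics from this interval have entered the shock by time $\ell/4$. For $\ell/4\le t\le T$ the entropy solution therefore has these properties:

- It equals $-\operatorname{sgn}(x-j)$ on $I_j=(j-\ell,j+\ell)$, for $j=0,1$.
- Away from $0$ and $1$, it is smooth and nondecreasing.
- $\bar U=0$ at distance more than $4\ell$ from $\{0,1\}$.

Suppose the theorem is false. Then there is a sequence of solutions with
$$\tau\to0,\qquad\nu\le\delta,\qquad\|U-\bar U\|_\infty=o(\tau).$$
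Along it $L\to\infty$ and $\nu\le\delta=o(\tau)$. All asymptotic notation refers to this sequence. By (4.4), we can choose $t_0\in[\ell/2,\ell]$ with $\|u(t_0)-\bar u(t_0)\|_2^2=o(\tau)$. Time integrals below run over $[t_0,T]$, and $T'=T-t_0\ge\ell$.

**Step 1: Relative entropy.** Let $S(y)=-\tanh(y/2\nu)$, so that $\nu S'=(S^2-1)/2$. Let $\chi_j$ be a smooth cutoff supported in $I_j$, equal to one on $|x-j|\le\ell/2$. For shifts $X_j(t)$ with $|X_j-j|\le\ell/4$, put $S_j=S(x-X_j)$ and
$$v=\sum_j\chi_jS_j+\Big(1-\sum_j\chi_j\Big)\bar u,\qquad w=u-v,\qquad d\Gamma_j=-\tfrac12\chi_jS_j'\,dx.$$
The mass $|\Gamma_j|$ lies in $[2/3,1]$. Define the shifts by
$$\dot X_j=\int w\,d\Gamma_j,\qquad X_j(t_0)=j.$$
Then $\|w(t_0)\|_2^2=o(\tau)$. Uniformly in $x$,
$$v_t+vv_x-\nu v_{xx}=-\sum_j\dot X_j\chi_jS_j'+O(\nu),\qquad v_x\ge\sum_j\chi_jS_j'-C\nu.$$
Testing the equation for $w$ with $w$ gives
$$\frac d{dt}\frac12\|w\|_2^2+\nu\|w_x\|_2^2+\delta\langle p,w\rangle\le\sum_j\Big(\int w^2d\Gamma_j-2\dot X_j^2\Big)+C\nu.$$

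As in [14], we use the Legendre inequality $\int_{-1}^1(f-\bar f)^2\le\frac12\int_{-1}^1(1-z^2)f'^2$, where $\bar f$ is the mean of $f$. Apply it in the variable $z=S_j$ to $w|_{I_j}$, extended to the line by constants. It gives
$$\int w^2d\Gamma_j-\frac{\dot X_j^2}{|\Gamma_j|}\le\frac\nu2\int_{I_j}w_x^2.$$
With $\zeta^2=\nu\|w_x\|_2^2+\dot X_0^2+\dot X_1^2$, we conclude that
$$\frac d{dt}\frac12\|w\|_2^2+\frac12\zeta^2+2\pi\delta\|u\|_A\le\delta\langle p,v\rangle+C\nu.\tag{A.5}$$

Put $h=X_1-X_0$ and $q_k=ie^{-ikX_0}Q(kh)$, with $Q$ from (5.1). The difference between $v_x$ and the periodization of $S_0'+S_1'$ is bounded in $C^1$. The Fourier transform of $-S'/2$ is $\pi\nu k/\sinh(\pi\nu k)$. Hence, for $k\ge1$,
$$\hat v(k)=\frac{\pi\nu k}{\sinh\pi\nu k}\cdot\frac{|1+e^{ikh}|}{\pi k}\,q_k+O(k^{-2}),$$
and so
$$\langle p,v\rangle=4\sum_{1\le k\le1/\nu}\frac{|1+e^{ikh}|}k\operatorname{Re}\big(\overline{\hat p(k)}q_k\big)+O(1).\tag{A.6}$$
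This is $O(L)$, so (A.5) gives $\int\zeta^2\le C\tau$. In particular $|X_j-j|\le C\sqrt\tau$, and the shifts exist up to time $T$.

Since $h\to1$ uniformly in time, for every periodic Riemann integrable $f$ and $\alpha\in\{1/2,1\}$ we have
$$\sum_{1\le k\le\nu^{-\alpha}}\frac{f(kh)}k=\alpha L\Big(\frac1{2\pi}\int_{\mathbb T}f+o(1)\Big),\tag{A.7}$$
uniformly in time. For $f=e^{in\theta}$ with $n\neq0$, this follows by summation by parts, because $n\notin2\pi\mathbb Z$. The general case follows by approximation from above and below.

Define the phase error
$$B(t)=\sum_{1\le k\le1/\nu}\frac{|1+e^{ikh}|}k\,|\hat p(k)-q_k|^2.$$
The mean of $|1+e^{i\theta}|$ is $4/\pi$, and $\operatorname{Re}(\overline{\hat p}q)\le1-\frac12|\hat p-q|^2$ when $|\hat p|\le1=|q|$. From (A.5)–(A.7),
$$\int\Big(\frac12\zeta^2+2\delta B+2\pi\delta\|u\|_A\Big)dt\le\Big(\frac{16}\pi T'+o(1)\Big)\tau.\tag{A.8}$$
Steps 2–4 show that the last term on the left accounts for nearly all of the right side. They use the scales
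$$\epsilon=\max(\tau^{1/4},1/L),\qquad r_1=\nu/\epsilon,\qquad r_2=1/L,$$
for which $\log(r_2/r_1)=(1-o(1))L$.

**Step 2: An inequality at the ghosts.** Put $X_n=X_0+nh$. Fix a probability density $\rho=\psi^2$, where $\psi\in C_c^\infty(-2,2)$ is positive on $[-1,1]$. Let $\rho_{n,r}(x)=r^{-1}\rho((x-X_n)/r)$. For $|n|\le M$, $n\ne0,1$ and $r\le r_2$, we have $\bar U=0$ on its support. By (2.4),
$$\frac d{dt}\langle U,\rho_{n,r}\rangle=\Big\langle-\frac{u^2}2+\dot X_nu+\nu u_x+V,\rho_{n,r}\Big\rangle.$$
Use $\dot X_nu\le u^2/8+2\dot X_n^2$ and $\nu\langle u_x,\rho_{n,r}\rangle\le\frac18\langle u^2,\rho_{n,r}\rangle+C\nu^2/r^2$. Since $U=o(\tau)$ on the support,
$$\frac14\int\langle u^2,\rho_{n,r}\rangle dt\le o(\tau)+2\int\dot X_n^2\,dt+C\frac{\nu^2}{r^2}+\int\langle V,\rho_{n,r}\rangle dt.\tag{A.9}$$
By Lemma 4.1, the right side is $o(1)$ uniformly for $r_1\le r\le r_2$.

**Step 3: The shocks are visible at every scale.** We claim that, outside a set of times of measure $o(1)$,
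$$U(t,X_j)-U(t,X_j\pm r)\ge(1-o(1))\,r\qquad(j=0,1,\ \ r_1\le r\le r_2),\tag{A.10}$$
uniformly in $t$ and $r$.

Fix $j$ and write $X=X_j$. The definition of $\dot X$ and the bound $|w(x)-w(x')|\le\|w_x\|_2|x-x'|^{1/2}$ give
$$|w(X+y)|\le C\zeta\,(1+|y|/\nu)^{1/2}\qquad(|y|\le\ell/4).\tag{A.11}$$
Let $\gamma(t)$ be the average of $U$ over $[X-\nu,X+\nu]$, and let $\tilde X(t)$ be a point of this interval at which $U=\gamma$. There $u=S_j+w$. Using (2.4), (A.11) and $\nu S'-S^2/2=-1/2$, we obtain
$$|\dot\gamma+\tfrac12|+|\dot X|\le Cf,\qquad f:=\zeta+\zeta^2+\beta,\qquad\int f\,dt\le C\sqrt\tau.$$
Extend $f$ by zero outside $[t_0,T]$. Call $t$ *good* if it is at distance at least $L^{-1/2}$ from $t_0$ and $T$, if $f(t)\le\epsilon$, and if $\int_{t-s}^{t+s}f\le\epsilon s$ for all $s>0$. By the Hardy–Littlewood maximal inequality, the remaining times have measure $o(1)$.

Fix a good time, and translate so that it is $0$ and $X(0)=\gamma(0)=0$. By (A.11), $w=o(1)$ on $|x|\le2r_1$. Since $\nu=o(r_1)$,
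$$U(0,0)=O(\nu),\qquad U(0,-r)=-(1+o(1))r\quad(r_1\le r\le2r_1).$$
Fix a large number $R$. We show, with an absolute constant $C$, that for $r_1\le r\le r_2$,
$$U(0,-r)\le0\quad\Longrightarrow\quad U(0,-2r)\le U(0,-r)-(1-CR^{-1/2})\,r.\tag{A.12}$$

Put $s=Rr$. For $|t|\le2s$, goodness gives $\tilde X(t)=o(r)$ and $U(t,\tilde X(t))=-t/2+o(r)$. It also gives $\int_{-2s}^{2s}\beta=o(r)$. By (4.1) with $\theta=R^{-2}$, there is a point $y=-\alpha s$ such that
$$U(0,-r)\ge U(-s,y)+\frac s2(1-R^{-2})(\alpha-R^{-1})^2-o(r).\tag{A.13}$$
For $\lambda\in[1/2,2]$, apply (4.2) with $t''=-2s$, from $(-s,y)$ to the point $\tilde X$ at time $(\lambda-1)s$. This gives
$$U(-s,y)\ge\frac{(1-\lambda)s}2-\frac{(\alpha+o(1))^2s}{2\lambda}-o(r).$$
Combine this with (A.13) and $U(0,-r)\le0$. The choice $\lambda=2$ shows that $|\alpha|\le2$. For general $\lambda$ we then get
$$(1-\lambda)(1-\alpha^2/\lambda)\le C/R.$$
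The choice $\lambda=1/2$ excludes $|\alpha|<1/2$. The choice $\lambda=|\alpha|$ then gives $\big||\alpha|-1\big|\le CR^{-1/2}$.

Next apply (4.2) from $(-s,y)$ to $(0,x)$, with $|x|\le2r$, and use (A.13):
$$U(0,x)\le U(0,-r)+\alpha(x+r)+Cr/R.$$
At $x=0$ the left side is $o(r)$, which rules out $\alpha$ near $-1$. So $\alpha\ge1-CR^{-1/2}$, and $x=-2r$ gives (A.12).

By induction over dyadic scales, $U(0,-r)\le-(1-CR^{-1/2})r$ on $[r_1,r_2]$. Since $R$ is arbitrary, this proves (A.10) on the left of the shock. The right side is symmetric.

**Step 4: The phases of the subgradient.** Define
$$\mathcal J(t,x)=\frac1\pi\int_{r_1}^{r_2}\frac{2U(t,x)-U(t,x+r)-U(t,x-r)}{r^2}\,dr.$$
This is a Fourier multiplier applied to $U$. Its symbol lies between $0$ and $\frac2\pi\int_0^\infty(1-\cos kr)\,r^{-2}dr=|k|$.

Let $c_n'=(1-\frac{|n|}{M+1})c_n$ for $|n|\le M$. These are the coefficients of a Fejér mean of $Q$, so $|\sum_nc_n'e^{in\theta}|\le1$. Since $X_n=X_0+nh$, it follows that
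$$\|u(t)\|_A\ge\sum_{|n|\le M}c_n'\,\mathcal J(t,X_n).\tag{A.14}$$
At good times, (A.10) gives $\mathcal J(t,X_j)\ge(\frac2\pi-o(1))L$ for $j=0,1$. For the other $n$, the numerator in $\mathcal J(t,X_n)$ has absolute value at most $Cr\langle u^2,\rho_{n,r}\rangle^{1/2}$. So Step 2 gives $\int|\mathcal J(t,X_n)|\,dt=o(L)$.

Integrate (A.14) over the good times, and use $\|u\|_A\ge0$ at the other times. Since $c_0'+c_1'=\frac4\pi(1-\frac1{2(M+1)})$,
$$2\pi\delta\int\|u\|_A\,dt\ge\Big(\frac{16}\pi T'-\frac{8T'}{\pi(M+1)}-o(1)\Big)\tau.$$
Subtracting this from (A.8), we have eventually
$$\int\Big(\frac12\zeta^2+2\delta B\Big)dt\le\frac3M\,T'\tau.\tag{A.15}$$

**Step 5: The well.** Take $n=3$ and $r=\nu^{1/2}$ in (A.9), so that $\nu^2/r^2=o(\tau)$. Since $\dot X_3=3\dot X_1-2\dot X_0$, we have $\dot X_3^2\le13\zeta^2$. By (A.15),
$$2\int\dot X_3^2\,dt\le\frac{156}M\,T'\tau.\tag{A.16}$$
We have $\hat V(k)=i\delta\hat p(k)/k$, and the Fourier transform of $\rho$ is smooth, rapidly decaying and equal to one at zero. Hence
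$$\langle V,\rho_{3,r}\rangle=2\delta\operatorname{Re}\sum_{1\le k\le\nu^{-1/2}}\frac{i\hat p(k)e^{ikX_3}}k+O(\delta).$$
If $\hat p(k)$ is replaced by $q_k$, the summand becomes $-e^{3ikh}Q(kh)/k$. By (A.7), the right side is then $-(c_3+o(1))\tau$.

To bound the cost of this replacement, put $\eta=1/40$ and use
$$|\hat p(k)-q_k|\le2\cdot\mathbf 1_{\{|1+e^{ikh}|<\eta\}}+\eta+\eta^{-2}|1+e^{ikh}|\,|\hat p(k)-q_k|^2.$$
The set $\{|1+e^{i\theta}|<\eta\}$ has normalized measure at most $\eta/2$. By (A.7), the cost is at most $(2\eta+o(1))\tau+2\delta\eta^{-2}B$. With (A.15), this gives
$$\int\langle V,\rho_{3,r}\rangle\,dt\le\Big(-\frac2{5\pi}+\frac1{20}+\frac{4800}M+o(1)\Big)T'\tau.\tag{A.17}$$
The left side of (A.9) is nonnegative. Inserting (A.16) and (A.17), we obtain
$$0\le-\frac2{5\pi}+\frac1{20}+\frac{4956}M+o(1).$$
For $M=10^5$ the constant on the right is less than $-0.02$, a contradiction. ∎
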